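# The Range of Kernels on Phylogenetic Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernels on matchings can follow the geometry of that space up to its diameter, which makes it tempting to transfer them to phylogenetic trees. In this paper, we ask whether any kernel on trees can follow the nearest neighbor interchange (NNI) distance. Two independent trees with $n$ leaves are typically of order $n\log n$ moves apart. For every $\varepsilon>0$, we construct two uniformly distributed trees that are always $O(n)$ moves apart, although no function of one has correlation above $\exp(-n^{1-\varepsilon})$ with any function of the other. The order of the distance is optimal, and the exponent cannot exceed $1$. It follows that the best distortion of the NNI distance by a kernel, or by an encoding into matchings of any size, is $\Theta(\log n)$. Moreover, estimating the distance within a factor $o(\log n)$ requires sketches of $n^{1-o(1)}$ bits. The main tool is an exactly $n^{1-\varepsilon}$-wise uniform permutation that can be carried out in linearly many NNI moves.

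## 1 Introduction

Phylogenetic trees, that is, rooted binary trees with labeled leaves, record how species descend from a common ancestor. Tasks with such trees as inputs, like comparing two samples or optimizing an expensive score, invite kernel methods. A good kernel for these tasks should be large on trees that differ by few rearrangements and small on trees that differ by many.

Eremeev et al. (2026) construct heat and Matérn kernels on matchings and consider moving them to trees. They show that the bijection of Diaconis and Holmes (1998) distorts the NNI distance, and they ask for a better bijection. Other encodings have likewise been examined one at a time (Richman et al., 2025; Linz et al., 2025).

A kernel, however, needs no bijection. One could use much larger matchings, average over random encodings, or define heat and Matérn kernels on the NNI graph itself (Borovitskiy et al., 2021). We therefore ask a question that precedes the choice of construction: *over what range of distances can any kernel follow the NNI geometry?*

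The benchmark is the kernel that counts shared clusters. It induces the distance of Robinson and Foulds (1981), which is used to compare distributions of trees (Baron et al., 2026) and follows the NNI distance within a factor $O(\log n)$. Spectral lower bounds on such factors go back to Linial et al. (1995), and have been developed for string edit distance (Khot and Naor, 2006; Andoni and Krauthgamer, 2010). For the NNI distance, we know of no earlier lower bound for general kernels that grows with $n$.

We begin in Section 2 by showing that the range of every kernel is $O(n)$, a vanishing fraction of the diameter. In particular, the Robinson–Foulds factor is optimal. In Section 3, we describe the random permutation behind this result. Finally, in Section 4, we treat representations other than kernels and discuss constants. Most proofs are deferred to the appendices.

### 1.1 Background

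**Kernels.** A *kernel* on a finite set has the form $k(t,t')=\langle\phi(t),\phi(t')\rangle$ for a map $\phi$ into a Euclidean space. Its *squared distance* is $\psi_k(t,t')=\|\phi(t)-\phi(t')\|^2$. Its reproducing kernel Hilbert space (RKHS) consists of the functions $\langle f,\phi(\cdot)\rangle$, normed by the least possible $\|f\|$.

**Matchings.** Let $\mathcal X_M$ be the set of matchings with $M$ pairs, and let $d_{\mathcal X}(x,y)$ be the least number of transpositions taking $x$ to $y$. A transposition changes at most two pairs, and one can always be chosen to increase the number of pairs shared with $y$. Hence
$$d_{\mathcal X}(x,y)\le |x\setminus y|\le 2d_{\mathcal X}(x,y).\tag{1}$$
The middle term is the squared distance of the kernel $|x\cap y|/2$.

**Trees.** Let $\mathcal T_n$ be the set of rooted binary trees with leaves $1,\dots,n$ and unordered children. It has $(2n-3)!!$ elements. An *NNI move* replaces a subtree $((X,Y),Z)$ by $(X,(Y,Z))$, and $d$ denotes the resulting distance. Deleting the same leaves from two trees does not increase $d$, because a move restricts to a move or to the identity.

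We use two results of Li et al. (1996), the second based on Sleator et al. (1992). They are stated there for unrooted trees, and apply here after attaching an extra leaf to the root.

- The diameter of $\mathcal T_n$ is $O(n\log n)$.
- A ball of radius $r$ contains at most $3^n16^r$ trees.

Call two trees *far* if their distance exceeds $\frac15n\log_2n$. By the second result, for large $n$, two independent uniform trees are far with probability at least $1-e^{-n}$.

**Representations.** Let $\pi_\lambda$ be the irreducible orthogonal representation of $S_n$ indexed by $\lambda\vdash n$, and let $d_\lambda$ be its dimension. Its *level* is $n-\lambda_1$. Let $\Omega_\ell$ be the set of ordered $\ell$-tuples of distinct elements of $\{1,\dots,n\}$. By Young's rule (Sagan, 2001), $L^2(\Omega_\ell)$ contains exactly the representations of level at most $\ell$.

A random permutation $\sigma$ is *$L$-wise uniform* if $\sigma z$ is uniform on $\Omega_L$ for every $z\in\Omega_L$. Equivalently, $\mathbb E\pi_\lambda(\sigma)=0$ at all levels $1,\dots,L$.

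## 2 Kernels on Trees

Intuitively, a kernel can only recognize two trees as similar if their features are correlated. We formalize this in Section 2.1 and draw the consequences in Sections 2.2 and 2.3.

### 2.1 Maximal Correlation

The *maximal correlation* of a random pair $(T,T')$ is the least $\gamma$ such that all real functions $f,f'$ satisfy
$$|\operatorname{Cov}(f(T),f'(T'))|\le\gamma\sqrt{\operatorname{Var}f(T)\operatorname{Var}f'(T')}.$$
Let $\varrho_n(r)$ be its minimum over all pairs in which both trees are uniform on $\mathcal T_n$ and $d(T,T')\le r$ always holds. Our main result is the following.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is a constant $C$ such that, for all sufficiently large $n$,*
$$\varrho_n(Cn)\le\exp(-n^{1-\varepsilon}).$$

*Proof.* See Section 3 and Appendix A.4. ∎

A sublinear distance would not suffice, and the exponent cannot be raised above $1$.

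**Proposition 2.** *For $n\ge3$, we have $\varrho_n(r)\ge1-5r/n$. For large $n$ and $r\le\frac15n\log_2n$, we also have $\varrho_n(r)\ge\frac12\,3^{-n/2}4^{-r}$.*

*Proof.* See Appendix B.1. ∎

### 2.2 The Range of a Kernel

Fix $\varepsilon$ and $C$ as in Theorem 1, let $n$ be large, and write $\gamma=\exp(-n^{1-\varepsilon})$. Call two trees *near* if their distance is at most $Cn$.

**Corollary 3.** *Let $k$ be any kernel on $\mathcal T_n$ with $k(t,t)\le1$ for all $t$.*

1. *The minimum of $k$ over near pairs exceeds its maximum over far pairs by at most $2\gamma$.*
2. *There is a tree $t$ with the following property. Every RKHS function that is at least $1$ on trees near $t$, and at most $0$ on trees far from $t$, has norm at least $1/(2\gamma)$.*

*Proof.* See Appendix B.2. ∎

No stationarity or computability is assumed. Thus the result covers the heat and Matérn kernels of the NNI graph, as well as kernels transferred from matchings, for all hyperparameters.

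### 2.3 Distortion and Matchings

The *distortion* of a function $\psi$ on pairs of trees is the least $D$ such that $d\le s\psi\le Dd$ for some scale $s>0$.

**Corollary 4.** *In each of the following classes, the least distortion is $\Theta(\log n)$:*

1. *squared distances $\psi_k$ of kernels on $\mathcal T_n$;*
2. *distances induced by maps from $\mathcal T_n$ into $\ell_1$;*
3. *expected distances $\mathbb E\,d_{\mathcal X}(\Psi t,\Psi t')$, where $\Psi:\mathcal T_n\to\mathcal X_M$ is a deterministic or random map and $M$ is arbitrary.*

*Proof.* See Appendix B.2. ∎

A bijection under which single moves correspond to boundedly many moves in both directions is already excluded by comparing diameters. Corollary 4 shows that enlarging, rescaling, or randomizing the encoding does not repair this.

## 3 Construction

We first translate NNI moves into a cost on permutations. We then design a round of mixing, show how to remove its error exactly, and apply both steps recursively to make the cost linear.

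### 3.1 From Trees to Permutations

The *comb* of a list $w=(w_1,\dots,w_n)$ is the tree $[w]=(w_1,(w_2,(\dots,w_n)))$. Let $\sigma w$ be the list with $w_i$ in position $\sigma(i)$. The *cost* of $\sigma\in S_n$ is
$$|\sigma|=d([w],[\sigma w]).$$
It does not depend on the ordering $w$ of the leaves, so $|\sigma\sigma'|\le|\sigma|+|\sigma'|$. Every permutation has cost $O(n\log n)$, but some are much cheaper.

**Lemma 5.** *The following bounds hold, with absolute constants.*

1. *Applying permutations $\sigma_1,\sigma_2,\dots$ inside consecutive intervals costs at most $4n+\sum_i|\sigma_i|$.*
2. *Rearranging $m$ consecutive intervals as rigid blocks according to $\tau\in S_m$ costs at most $4n+|\tau|$. In particular, a cyclic shift costs at most $4n$.*
3. *Changing a rectangular array with $n$ entries from row order to column order costs $O(n)$.*
4. *A product of $s$ transpositions costs $O(n+s\log n)$.*

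*Proof.* See Appendix A.1. ∎

These operations suffice to imitate a uniform permutation exactly on very many positions at once.

**Theorem 6.** *For every $\alpha\in(0,1/3)$ there are an integer $b\ge2$ and a constant $C_\alpha$ with the following property. For all sufficiently large powers $n$ of $b$, there is an $\lfloor n^{1-2\alpha}\rfloor$-wise uniform permutation in $S_n$ whose cost is always at most $C_\alpha n$.*

### 3.2 A Mixing Round

We use the following theorem of Gabber and Galil (1981), in the form of Hoory et al. (2006, Theorem 8.2). For every $q$, the average of the eight permutation matrices on $\mathbb Z_q^2$ given by
$$(x,y)\mapsto(x,y\pm2x),\quad(x,y\pm(2x+1)),\quad(x\pm2y,y),\quad(x\pm(2y+1),y)\tag{2}$$
has norm at most $5\sqrt2/8<1$ on functions of mean zero.

Put $a=300/\alpha$. Choose an even $h$ with $(5\sqrt2/8)^h\le1/(2a)$, and put $b=8^h$. Let $n\ge b^2$ be a power of $b$. Then $m=n/b$ is a square $q^2$ and a multiple of $b$.

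Index the positions lexicographically by $(v,s)\in\mathbb Z_q^2\times\{1,\dots,b\}$. The $b$ consecutive positions with a given $v$ form a *block*. We need three ingredients.

- The group $H$ consists of all permutations that map blocks to blocks.
- The involution $\theta$ groups the blocks, $b$ at a time, into $b\times b$ *squares*, and transposes each square.
- The permutation $g$ is given by $g(v,s)=(g_s(v),s)$, where $g_1,\dots,g_b$ are the words of length $h$ in the maps (2).

A *round* is the random permutation
$$\xi=\tau_1\,\theta\,\tau_2\;g\;\tau_3\,\theta\,\tau_4,$$
where the $\tau_i$ are independent and uniform in $H$.

**Proposition 7.** *If $n$ is a sufficiently large power of $b$, then every $\lambda$ of level $1\le\ell\le n^{1-\alpha}$ satisfies*
$$\|\mathbb E\pi_\lambda(\xi)\|\le n^{-30\ell/b}.$$

*Proof.* See Appendix A.2. The idea is that every tuple occupies many blocks either before or after applying $g$, and the remaining factors nearly annihilate level $\ell$ on such tuples. ∎

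### 3.3 Exact Uniformity

A bounded number of rounds leaves a polynomially small error at low levels, which is far too large for Theorem 1. We remove it by reweighting. Alon and Lovett (2013) make almost uniform permutations exactly $L$-wise uniform when the overall error is $n^{-\Omega(L)}$. We need a version that tolerates larger errors at low levels and does not enlarge the support.

**Proposition 8.** *Let $n\ge4$ and $2L<n$. Suppose that a random $\sigma\in S_n$ satisfies $\|\mathbb E\pi_\lambda(\sigma)\|\le n^{-3\ell}$ for every $\lambda$ of level $1\le\ell\le2L$. Then there is an $L$-wise uniform permutation with the same support as $\sigma$.*

*Proof.* See Appendix A.3. ∎

### 3.4 Recursion

The expensive part of a round is the permutation of its blocks. A block moves as a single subtree, so this is an instance of the same problem that is $b$ times smaller. The expander ensures that we need only $b/2$ such instances. This scheme follows the recursive use of expanders in linear-time codes (Spielman, 1996).

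*Proof of Theorem 6.* Let $c(n,L)$ be the least $c$ for which some $L$-wise uniform permutation in $S_n$ always has cost at most $c$. Let $n$ be a large power of $b$, and suppose that $2L\le n^{1-\alpha}$.

Multiply $b/8$ independent rounds. By Proposition 7, the product satisfies the hypothesis of Proposition 8. It has $b/2$ factors from $H$. Replace each by an independent $2L$-wise uniform permutation of the blocks, followed by independent uniform permutations inside the blocks. A tuple in $\Omega_{2L}$ meets at most $2L$ blocks, so this does not change the expected action on $L^2(\Omega_{2L})$. The hypothesis of Proposition 8 therefore still holds.

By Lemma 5, each replaced factor can be given cost at most $c(n/b,2L)+O_b(n)$, and $|\theta|=O(n)$. Each map in (2) cyclically shifts the rows or the columns of a $q\times q$ array, so it costs $O(m)$. To perform $g$, transpose the $m\times b$ array of positions, apply $g_s$ in the $s$th interval, and transpose back. Thus $|g|=O_b(n)$.

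Proposition 8 preserves the support, and hence the cost bound. For a constant $C_b$, we obtain
$$\frac{c(n,L)}n\le\frac12\cdot\frac{c(n/b,2L)}{n/b}+C_b.\tag{3}$$

Start from $L=\lfloor n^{1-2\alpha}\rfloor$ and apply (3) a total of $J=\lceil\log_2\log_2n\rceil$ times. Since $b^J$ is polylogarithmic in $n$, all sizes remain large, and $2^{j+1}L\le(n/b^j)^{1-\alpha}$ for every $j<J$. At the last size use a uniform permutation, whose cost per position is $O(\log n)$. This gives
$$c(n,L)/n\le2C_b+2^{-J}O(\log n)=O_b(1).\qquad∎$$

To deduce Theorem 1, we damp the remaining levels with about $n/\log n$ random transpositions. Treating low levels through tuples and high levels through characters is a strategy used by Kassabov (2007).

## 4 Discussion

### 4.1 Beyond Kernels

Theorem 1 concerns arbitrary functions, so it also limits other ways of summarizing trees. We keep the notation of Section 2.2.

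**Corollary 9.** *The following hold for large $n$.*

1. *Suppose that two parties with shared randomness hold one tree each. Any protocol that accepts near pairs with probability at least $2/3$, and far pairs with probability at most $1/3$, communicates at least $n^{1-\varepsilon}$ bits.*
2. *Let $\Psi$ be a $1$-Lipschitz map from $\mathcal T_n$ into any normed space of dimension at most $n^{1-2\varepsilon}$. Then $\Psi$ sends all but a fraction $\gamma$ of the trees into a single ball of radius $(C+1)n$.*

*Proof.* See Appendix B.3. ∎

Consequently, sketches that estimate the NNI distance within a factor $o(\log n)$ need $n^{1-o(1)}$ bits. For comparison, the whole tree takes $O(n\log n)$ bits. A factor $O(\log n)$ is attainable with polylogarithmically many bits, by randomly projecting the vector of clusters (Pattengale et al., 2007).

### 4.2 Constants

The constant $C$ in Theorem 1 is very large, so that theorem is an asymptotic statement. A weaker decay holds with small constants at every size. It comes from one round of the swap-or-not shuffle of Hoang et al. (2012), and gives a second proof of the lower bound in Corollary 4.

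**Proposition 10.** *For every $n\ge3$, we have $\varrho_n(9n/2)\le3/4$.*

*Proof.* See Appendix B.4. ∎

Theorem 1 and Proposition 2 determine $\log(1/\varrho_n(Cn))$ only up to a factor of order $n^\varepsilon$. We have not closed this gap.

**Open Problem.** *Are there constants $c,C>0$ such that $\varrho_n(Cn)\le e^{-cn}$ for all large $n$?*

## A Construction

### A.1 Cheap Permutations

*Proof of Lemma 5.* Any two bracketings of the same list are at most $2n$ moves apart (Culik and Wood, 1982). Indeed, replacing $((X,Y),Z)$ by $(X,(Y,Z))$ on the rightmost path lengthens that path, so fewer than $n$ moves reach the comb. Note also that a sequence of moves remains valid inside a larger tree, and when leaves are replaced by subtrees.

For parts 1 and 2, rebracket the list as a comb whose entries are the combs of the intervals. Perform the required moves inside or among these entries, and rebracket again. A cyclic shift exchanges two intervals, and elements of $S_2$ have cost zero.

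For part 3, suppose that there are $p$ rows, and rebracket as a comb of row combs. We collect the first remaining entry of every row in a subtree $Y$, initially empty, that travels from left to right. When the next row is $(e,R)$ and the rest of the comb is $Z$, make the replacement
$$(Y,((e,R),Z))\ \longrightarrow\ (R,((Y,e),Z)),$$
omitting empty subtrees. This rearranges at most four subtrees, so it takes $O(1)$ moves.

After the last row, $Y$ is a bracketing of one column. Move it to the left of the remaining rows by at most $p$ exchanges of adjacent entries, each costing at most one move. Every column thus costs $O(p)$. The final tree is a bracketing of the array in column order, which we rebracket as a comb.

For part 4, rebracket the list as a tree of height $O(\log n)$. To exchange two leaves, slide the first along the path between them until they are siblings, and slide the second back along that path. Sliding across one node is one NNI move. After all $s$ exchanges, rebracket as a comb. ∎

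### A.2 The Mixing Round

*Proof of Proposition 7.* Let $S_n$ act on $L^2(\Omega_\ell)$, with counting measure, by $(\sigma f)(z)=f(\sigma^{-1}z)$. Call $f$ *harmonic* if its sum over any one coordinate, with the others fixed, is zero. Harmonic functions form an invariant subspace.

Summation over a coordinate is an equivariant map into $L^2(\Omega_{\ell-1})$, so it annihilates every representation of level $\ell$. It therefore suffices to bound the round on harmonic functions. Its expected action is $BgB$, where $P$ is the orthogonal projection that averages over $H$, and $B=P\theta P$ is a self-adjoint contraction.

Put
$$\delta=\frac ab,\qquad \eta=\frac{\ell}{m-\ell},\qquad\zeta=(16b\eta)^{\delta\ell/8}.$$
For large $n$, we have $0<16b\eta\le32b^2n^{-\alpha}\le1$.

An entry of a tuple is a *singleton* if no other entry lies in its block. Let $\mathcal F$ be the set of tuples with fewer than $\delta\ell/2$ singletons. Let $\mathcal S$ be the set of tuples that meet at least $\delta\ell$ blocks.

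**Step 1: a harmonic $H$-invariant function $F$ satisfies $\|1_{\mathcal F^c}F\|\le\zeta\|F\|$.**

Fix all entries except the $i$th. Split the available positions for that entry into $Z_0$, those in unoccupied blocks, and $Z_1$, those in occupied blocks. Then $|Z_1|/|Z_0|\le\eta$. By invariance, $F$ is constant on $Z_0$. Its sum over $Z_0\cup Z_1$ vanishes, so Cauchy–Schwarz gives
$$\sum_{Z_0}F^2=\frac1{|Z_0|}\Big(\sum_{Z_1}F\Big)^2\le\eta\sum_{Z_1}F^2.\tag{4}$$
All choices in $Z_0$ give the same number of singletons, and a choice in $Z_1$ gives at most two fewer.

Let $W_s$ be the sum of $F^2$ over tuples with at least $s$ singletons, so that $W_s=\|F\|^2$ for $s\le0$. For $s\ge1$, sum (4) over all $i$ and all fixed entries for which the choices in $Z_0$ give at least $s$ singletons. On the left, a tuple is counted once for each of its singletons. On the right, it is counted at most $\ell$ times. Hence
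$$sW_s\le\eta\ell\,W_{s-2}.$$

Take $s=\lceil\delta\ell/2\rceil$ and iterate $j=\lceil s/2\rceil\ge\delta\ell/4$ times. The product $s(s-2)\cdots$ of the $j$ resulting factors is at least $j!$. Since $4e/\delta\le16b$, we obtain
$$W_s\le\frac{(\eta\ell)^j}{j!}\|F\|^2\le\Big(\frac{4e\eta}\delta\Big)^j\|F\|^2\le\zeta^2\|F\|^2.$$

**Step 2: if $z\in\mathcal S$ and $\tau$ is uniform in $H$, then $\Pr(\theta\tau z\in\mathcal F)\le\zeta^2$.**

Suppose that $z$ meets $u\ge\delta\ell$ blocks, and reveal their images one at a time. Say that a *collision* occurs when an image lies in the same square as an earlier one. Given the past, this has probability at most $b\ell/(m-\ell)=b\eta$. The probability of more than $u/4$ collisions is therefore at most
$$2^u(b\eta)^{u/4}=(16b\eta)^{u/4}\le\zeta^2.$$
Otherwise, at least $u/2$ occupied blocks are alone in their squares. The map $\theta$ turns every entry of such a block into a singleton, so $\theta\tau z\notin\mathcal F$.

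**Step 3: a harmonic $f$ satisfies $\|1_{\mathcal S}Bf\|\le2\zeta\|f\|$.**

Write $Pf=F_1+F_2$, where $F_1=1_{\mathcal F}Pf$. Step 1 gives $\|F_2\|\le\zeta\|f\|$. For $z\in\mathcal S$, Step 2 and Cauchy–Schwarz give
$$(P\theta F_1)(z)^2=\big(\mathbb E F_1(\theta\tau z)\big)^2\le\zeta^2\,\mathbb E\big[F_1(\theta\tau z)^2\big].$$
Summing over $z$ yields $\|1_{\mathcal S}P\theta F_1\|\le\zeta\|f\|$. The claim follows because $P\theta$ is a contraction.

**Step 4: $g$ maps $\mathcal S^c$ into $\mathcal S$.**

Let $U$ and $V$ be the sets of blocks met by $z$ and $gz$. Suppose that both have fewer than $a\ell/b$ elements. The entries of $z$ are $\ell$ distinct pairs $(v,s)$ with $v\in U$ and $g_s(v)\in V$. The average of the permutation matrices $g_s$ has norm at most $1/(2a)$ on functions of mean zero. Splitting $1_U$ and $1_V$ into their constant and mean-zero parts gives
$$\ell\le\frac{b|U||V|}m+\frac b{2a}\sqrt{|U||V|}<\frac{a^2\ell^2}n+\frac\ell2.$$
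This is impossible for $\ell\le n^{1-\alpha}$ and large $n$.

**Conclusion.** For harmonic unit vectors $f,f'$, Steps 3 and 4 give
$$|\langle Bf',gBf\rangle|\le\|Bf'\|\,\|1_{\mathcal S}Bf\|+\|1_{\mathcal S}Bf'\|\,\|1_{\mathcal S^c}Bf\|\le4\zeta.$$
Finally, $\alpha\delta/8=37.5/b$, so
$$4\zeta\le\Big(4(32b^2)^{\delta/8}\,n^{-37.5/b}\Big)^\ell\le n^{-30\ell/b}$$
once $n$ exceeds a threshold depending only on $\alpha$. ∎

### A.3 Reweighting

*Proof of Proposition 8.* For a real function $f$ on $S_n$, write $\langle f\rangle$ for its uniform average, and put
$$\hat f(\lambda)=\frac1{n!}\sum_\tau f(\tau)\pi_\lambda(\tau),\qquad\|f\|_{\mathsf A}=\sum_\lambda d_\lambda\|\hat f(\lambda)\|_{\mathrm{tr}},$$
where $\|\cdot\|_{\mathrm{tr}}$ is the sum of singular values. This is the Fourier algebra norm (Eymard, 1964). It satisfies
$$\|1\|_{\mathsf A}=1,\qquad\|f\|_\infty\le\|f\|_{\mathsf A},\qquad\|ff'\|_{\mathsf A}\le\|f\|_{\mathsf A}\|f'\|_{\mathsf A}.$$

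Let $\Pi_j$ be the orthogonal projection that keeps the levels at most $j$. It does not increase $\|\cdot\|_{\mathsf A}$. Its range $V_j$ is spanned by the matrix coefficients of $L^2(\Omega_j)$, that is, by the indicators of the sets $\{\tau:\tau z=z'\}$ with $z,z'\in\Omega_j$. In particular, a product of two functions in $V_L$ lies in $V_{2L}$.

Let $p$ be the density of $\sigma$ with respect to the uniform distribution. Then $\hat p(\lambda)=\mathbb E\pi_\lambda(\sigma)$. Write $\Pi_{2L}p=1+p_0$. The dimensions at level $\ell$ sum to at most $|\Omega_\ell|\le n^\ell$, so their squares sum to at most $n^{2\ell}$. Consequently,
$$\|p_0\|_{\mathsf A}\le\sum_{\ell\ge1}n^{2\ell}n^{-3\ell}\le\frac13.$$

The map $\omega\mapsto1-\Pi_L(p_0\omega)$ is therefore a contraction of $V_L$. Its fixed point satisfies $\|\omega\|_{\mathsf A}\le3/2$ and $\|\omega-1\|_{\mathsf A}\le1/2$. Thus $\omega\ge1/2$ everywhere.

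For any $f\in V_L$, we have $\omega f\in V_{2L}$, and hence
$$\langle p\,\omega f\rangle=\langle(1+p_0)\,\omega f\rangle=\langle(\omega+\Pi_L(p_0\omega))f\rangle=\langle f\rangle.$$
Taking $f=1$ shows that $p\omega$ is a probability density. Taking the indicators above shows that it is $L$-wise uniform. It has the same support as $p$. ∎

### A.4 From Permutations to Trees

The sum of all transpositions in $S_n$ acts in $\pi_\lambda$ as the scalar $\sum_i\binom{\lambda_i}2-\sum_j\binom{\lambda'_j}2$, where $\lambda'$ is the conjugate partition (Diaconis and Shahshahani, 1981). This is at most $n(\lambda_1-1)/2$. At level $\ell$, a uniform transposition therefore acts in expectation as a scalar $\chi_\lambda$ with
$$-1\le\chi_\lambda\le1-\frac{\ell}{n-1}.\tag{5}$$

*Proof of Theorem 1.* Put $\alpha=\varepsilon/3$, and take $b$ from Theorem 6. Let $N$ be the least power of $b$ with $N\ge n$, so that $N\le bn$.

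Let $\sigma\in S_N$ be the permutation from Theorem 6, followed by $\lceil N/\log N\rceil$ independent steps. Each step is the identity or a uniform transposition, with equal probability. By Lemma 5, we always have $|\sigma|=O_\varepsilon(n)$.

At levels $1\le\ell\le N^{1-2\alpha}$, we have $\mathbb E\pi_\lambda(\sigma)=0$. At every higher level, (5) gives, for large $n$,
$$\|\mathbb E\pi_\lambda(\sigma)\|\le\Big(1-\frac\ell{2N}\Big)^{N/\log N}\le\exp\Big(-\frac{N^{1-2\alpha}}{2\log N}\Big)\le\exp(-n^{1-\varepsilon})=\gamma.$$

Let $w$ be an independent uniform ordering of $\{1,\dots,N\}$. Functions on orderings form the regular representation, in which the trivial component consists of the constants. Hence $(w,\sigma w)$ has maximal correlation at most $\gamma$.

Delete the labels above $n$ from both lists. Apply two independent uniform bracketings to obtain $T$ and $T'$. Every tree arises from exactly $2^{n-1}$ combinations of an ordering and a bracketing, so both trees are uniform. Since deletion does not increase distance,
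$$d(T,T')\le|\sigma|+4n=O_\varepsilon(n).$$

Given the two lists, the trees are independent. The covariance of $f(T)$ and $f'(T')$ is therefore the covariance of $\mathbb E[f(T)\mid w]$ and $\mathbb E[f'(T')\mid\sigma w]$. Conditional expectation does not increase variance, so $(T,T')$ has maximal correlation at most $\gamma$. ∎

## B Consequences

### B.1 Lower Bounds on Correlation

*Proof of Proposition 2.* Let $T,T'$ be uniform, always at distance at most $r$, and of maximal correlation $\varrho$.

Let $\phi(t)$ be the indicator vector of the pairs of leaves that are siblings in $t$. Each pair is a sibling pair with probability $1/(2n-3)$. The coordinate variances thus sum to
$$V=\frac{n(n-1)(n-2)}{(2n-3)^2}\ge\frac n5.$$
A move destroys at most one sibling pair and creates at most one. Hence
$$2r\ge\mathbb E\|\phi(T)-\phi(T')\|^2\ge2(1-\varrho)V,$$
which gives the first bound.

For the second, let $U$ be the ball of radius $r$ about a tree $t$. For large $n$, it contains at most half of all trees. The indicators of $T=t$ and $T'\in U$ then have covariance at least $1/(2|\mathcal T_n|)$. The product of their variances is at most $|U|/|\mathcal T_n|^2$. Thus $\varrho\ge\frac12|U|^{-1/2}$, and $|U|\le3^n16^r$. ∎

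### B.2 Kernels and Encodings

Let $(T,T')$ be the pair from Theorem 1, and let $T''$ be an independent uniform tree. For vector-valued $\phi$, write $V(\phi)=\mathbb E\|\phi(T)-\mathbb E\phi(T)\|^2$. Applying Theorem 1 in each coordinate and then Cauchy–Schwarz gives
$$\big|\mathbb E\langle\phi(T),\phi'(T')\rangle-\mathbb E\langle\phi(T),\phi'(T'')\rangle\big|\le\gamma\sqrt{V(\phi)V(\phi')}.\tag{6}$$

*Proof of Corollary 3.* We have $|k|\le1$, and the feature map $\phi$ of $k$ has $V(\phi)\le1$. By (6),
$$\min_{\text{near}}k\le\mathbb Ek(T,T')\le\mathbb Ek(T,T'')+\gamma\le\max_{\text{far}}k+2e^{-n}+\gamma.$$
Since $2e^{-n}\le\gamma$ for large $n$, part 1 follows.

For part 2, suppose that every $t$ admits such a function $f_t$, and that the largest of their norms is $R<1/(2\gamma)$. Apply (6) to the maps $t\mapsto f_t$ and $\phi$. This gives the contradiction
$$1\le\mathbb Ef_T(T')\le\mathbb Ef_T(T'')+\gamma R\le(e^{-n}+\gamma)R<1.\qquad∎$$

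*Proof of Corollary 4.* Suppose, after scaling, that $d\le\psi_k\le Dd$. Since $\mathbb E\psi_k(T,T'')=2V(\phi)$, inequality (6) gives
$$DCn\ge\mathbb E\psi_k(T,T')\ge(1-\gamma)\,\mathbb E\psi_k(T,T'')\ge(1-\gamma)(1-e^{-n})\tfrac15n\log_2n.$$
Fixing $\varepsilon=1/4$ yields $D=\Omega(\log n)$.

Every finite $\ell_1$ metric is the squared distance of a kernel. So is $\mathbb E|\Psi t\setminus\Psi t'|$, which by (1) is within a factor two of the expected matching distance. The lower bound therefore holds in all three classes.

For the upper bound, a *cluster* is the set of leaves below a node. Let $s$ be the number of clusters of $t$ that are absent from $t'$. A move changes one cluster, so $s\le d(t,t')$.

Conversely, cut both trees at their common clusters. This gives corresponding pieces on the same sets of subtrees. A piece on $j$ subtrees contains $j-2$ unshared clusters. It needs no moves if $j=2$, and $O(j\log j)$ moves otherwise. Hence $d(t,t')=O(s\log n)$.

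The number $2s$ is both the $\ell_1$ distance and the squared Euclidean distance between the cluster indicator vectors. For matchings, give each possible cluster four points, and pair them in one of two fixed ways according to whether the cluster is present. The resulting matching distance is also $2s$. ∎

### B.3 Sketches and Normed Spaces

*Proof of Corollary 9.* Part 1 is the standard discrepancy argument. Fix the random bits of a protocol that communicates $s$ bits and whose transcript determines its output. The accepted inputs form a disjoint union of at most $2^s$ product sets. By Theorem 1, the probabilities of a product set under $(T,T')$ and $(T,T'')$ differ by at most $\gamma$. Averaging over the random bits gives $1/3-e^{-n}\le2^s\gamma$. Thus $s\ge n^{1-\varepsilon}$ for large $n$.

For part 2, let $D$ be the dimension. The image lies in a ball of radius $O(n\log n)$. By the volume bound, it is covered by $(O(\log n))^D\le1/\gamma$ balls of radius $n$. One of these has a preimage $U$ of uniform measure $p\ge\gamma$.

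Let $U'$ be the set of trees at distance more than $Cn$ from $U$, and let $p'$ be its measure. The event $\{T\in U,\ T'\in U'\}$ is impossible, so $pp'\le\gamma\sqrt{pp'}$. Hence $p'\le\gamma^2/p\le\gamma$. Every tree outside $U'$ is mapped within $(C+1)n$ of the center of the chosen ball. ∎

### B.4 An Explicit Bound

*Proof of Proposition 10.* Number the positions $0,\dots,n-1$. For $u\in\mathbb Z_n$, let $M_u$ be the set of disjoint transpositions $(i\ j)$ with $i+j\equiv u$. Choose $u$ uniformly, and let $\sigma$ be the product of a uniformly random subset of $M_u$.

The pairs in $M_u$ are nested within each of the intervals $[0,u]$ and $[u+1,n-1]$. Bracket each interval from the outside in as $(w_i,(X,w_j))$, where $X$ is the bracketed interior. Each transposition then costs at most one move. Thus any bracketing of $w$ is within $2n+n/2+2n$ moves of any bracketing of $\sigma w$.

Now work in a representation of level $\ell\ge1$, realized inside $L^2(\Omega_\ell)$. The operator
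$$Q_u=\sum_{\tau\in M_u}\frac{I-\tau}2$$
is a sum of commuting projections. Given $u$, the expected action of $\sigma$ is the projection $P_u$ onto the null space of $Q_u$.

No nonzero function on $\Omega_\ell$ is negated by each of $\ell+1$ disjoint transpositions, because every tuple is fixed by one of them. The eigenvalues of $Q_u$ are therefore at most $\ell$, so $I-P_u\succeq Q_u/\ell$. Every transposition belongs to exactly one $M_u$, and (5) gives
$$\sum_uQ_u=\frac12\binom n2(1-\chi_\lambda)I\succeq\frac{n\ell}4I.$$
Hence $0\preceq\frac1n\sum_uP_u\preceq\frac34I$. Applying independent uniform bracketings to $w$ and $\sigma w$, as in Appendix A.4, completes the proof. ∎
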